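# Scalable Bayesian Sampling of DAGs by Listing in Three Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the space and time bounds of Viinikka, Hyttinen, Pensar, and Koivisto for sampling directed acyclic graphs with $K$ candidate parents per node. The original proof uses three dynamic programs and a sampler that works with differences of sums. We instead cut the candidates into three blocks and list subsets exhaustively. A direct count shows that the lists have $O(20^{K/3})$ entries. The same lists give both the score sums and the random parent sets, without any recurrence. The argument also lowers every term $3^K$ in the bounds to $2.715^K$, and it generates parent sets without subtraction.

## 1 Introduction

Bayesian structure learning calls for averaging over directed acyclic graphs (DAGs), which is usually done by sampling. Friedman and Koller [2] ran a Markov chain on node orderings and limited each node to a few candidate parents. Kuipers and Moffa [5] replaced orderings by ordered partitions, so that each DAG belongs to exactly one state. Their chain needs sums of local scores over the parent sets that lie in one given set and meet another. Turning a state into a DAG needs random draws from the same families. Kuipers, Suter, and Moffa [6] tabulated all $3^K$ sums for each node and drew parent sets by enumeration.

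Viinikka et al. [10] reduced these costs with their *Gadget* method. Their main result is the collection of bounds in Table 1, which we state precisely as Theorem 1. Their proof [10, Sect. 3 and Suppl. A.1–A.3] has four components:

- the fast zeta transform;
- a recurrence over pairs of sets, initialized by $K$ further zeta transforms, for sums that would be lost to numerical cancellation;
- a third recurrence, over the intervals of the subset lattice;
- an element-by-element sampler driven by differences of interval sums, which reverts to exponential-time enumeration when a difference cancels.

We ask how much of this is needed.

**Q1** *Can the bounds be proved without dynamic programming?* We replace all four components by explicit lists with cumulative weights (Lemma 2). Correctness amounts to each admissible set being listed once. The complexity analysis amounts to the inequalities $2\cdot3\cdot3<3^3$ and $5\cdot2\cdot2<3^3$.

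**Q2** *Does cancellation need algorithms of its own?* The lists are built by adding nonnegative numbers. A sum that cannot safely be recovered as a difference is simply copied from them. The sampler never subtracts, so it needs no fallback.

**Table 1:** Bounds for $n$ nodes with $K$ candidates each. Here $\gamma=20^{1/3}<2.715$. As in [10], the space bounds in the first two rows assume $O(2^Kn)$ cases of cancellation. Theorem 1 covers any number.

| Task | Space [10] | Time [10] | Space, here | Time, here |
|---|---|---|---|---|
| Preprocessing | $O(3^K+2^Kn)$ | $O(3^Kn)$ | $O(\gamma^K+2^Kn)$ | $O(\gamma^Kn)$ |
| Simulation step | $O(2^Kn)$ | $O(n)$ | $O(2^Kn)$ | $O(n)$ |
| Sampling $r$ DAGs | $O(3^K+Knr)$ | $O(3^Kn+Knr)$ | $O(\gamma^K+Knr)$ | $O(\gamma^Kn+Knr)$ |

We keep three observations of Viinikka et al.: a score sum is a difference of two subset sums, only the unsafe differences need storing, and DAGs can be generated one node at a time. Our identity (3) is a blockwise version of their single-element identity [10, Suppl. A.2].

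The other ingredients also have precedents. Summing over one group of elements before another is the principle of Yates's algorithm [11]. Drawing by binary search in cumulative weights is standard; see, e.g., [7]. Koivisto and Röyskö [4] split the ground set in two to count weighted DAGs with fewer than $3^n$ operations, using fast matrix multiplication. Further related work treats exact sampling from the whole posterior [3, 9] and approximate score sums [7, 8]. We are not aware of an earlier use of the three-block lists.

## 2 Preliminaries

Let $V=\{1,\dots,n\}$. Each node $i$ has a set $C_i\subseteq V\setminus\{i\}$ of $K\ge1$ candidate parents and a *local score* $\pi_i(S)\ge 0$, which vanishes unless $S\subseteq C_i$. A DAG $G$ with parent sets $\mathit{pa}(i)$ has posterior probability proportional to $\pi(G):=\prod_i\pi_i(\mathit{pa}(i))$. For $T\subseteq U$, put

$$
\mathcal H(U,T):=\{S\subseteq U: S\cap T\ne\emptyset\},\qquad
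\tau_i(U,T):=\sum_{S\in\mathcal H(U,T)}\pi_i(S),\qquad
\tau_i(U):=\sum_{S\subseteq U}\pi_i(S).
$$

Intersecting $U$ and $T$ with $C_i$ does not change these sums.

**Root-partitions.** Peel a DAG in rounds, each round deleting all nodes that have no remaining parents. The sequence $R=R_1R_2\cdots R_k$ of deleted sets is the *root-partition* of the DAG. Write $R_{1,t}:=R_1\cup\dots\cup R_t$. A node with parents is deleted one round after its last parent, so

$$
\mathit{pa}(i)=\emptyset\ \text{ for } i\in R_1,\qquad
\mathit{pa}(i)\in\mathcal H(R_{1,t-1},R_{t-1})\ \text{ for } i\in R_t,\ t\ge2. \tag{1}
$$

Conversely, let $R$ be any ordered partition of $V$. Parent sets satisfying (1) direct all edges forward, and peeling the resulting DAG deletes $R_1,R_2,\dots$ in turn. Thus the DAGs with root-partition $R$ are obtained by choosing the parent sets separately, subject to (1). Their total score is [5]

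$$
\pi(R)=\prod_{i\in R_1}\pi_i(\emptyset)\ \prod_{t=2}^k\,\prod_{i\in R_t}\tau_i(R_{1,t-1},R_{t-1}). \tag{2}
$$

**Cancellation.** The subsets of $U$ that miss $T$ are the subsets of $U\setminus T$, whence $\tau_i(U,T)=\tau_i(U)-\tau_i(U\setminus T)$. Fix a tolerance $0\le\delta<1$. Call a triple $(i,U,T)$ with $\emptyset\ne T\subseteq U\subseteq C_i$ *critical* if

$$
\tau_i(U\setminus T)>(1-\delta)\,\tau_i(U).
$$

For a critical triple the subtraction is deemed unsafe in fixed precision, and we forbid it. Let $m$ be the number of critical triples. Viinikka et al. suggest $\delta=2^{-32}$. In exact arithmetic one may take $\delta=0$, and then $m=0$.

**Cost model.** We count operations as in [10]. Arithmetic operations, comparisons, uniform random numbers, Boolean operations on node sets, and table lookups have unit cost. The local scores are read-only input. A sparse table is stored by hashing, in space and construction time linear in its number of entries. (The scheme of [1] gives constant worst-case lookup time and linear expected construction time.) If intersecting a set with $C_i$ is instead charged $K$ units, a simulation step costs $O(Kn)$ both here and in [10], and no other bound changes.

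**Weighted lists.** A *list* is an array of $\ell$ items with nonnegative weights, stored with the cumulative sums of the weights. It takes $O(\ell+1)$ time and space to build, and its *total* is read in constant time. If the total is $W>0$, we *draw* from the list by taking $u$ uniform on $(0,W]$ and finding, by binary search, the first cumulative sum that is at least $u$. This selects each item with probability proportional to its weight, in time $O(1+\log\ell)$.

## 3 Sampling DAGs from lists

### 3.1 Outline

The method has the three phases of *Gadget*. It prepares the score sums, runs a Markov chain on root-partitions, and converts the sampled partitions into DAGs.

**Theorem 1.** *Let $\gamma=20^{1/3}$.*

*(a) In time $O(\gamma^Kn)$ and space $O(\gamma^K+2^Kn+m)$ one can build tables of size $O(2^Kn+m)$ that yield any $\tau_i(U,T)$ in constant time, with no forbidden subtraction.*

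*(b) With these tables, a step of the Markov chain on root-partitions takes time $O(n)$ and space $O(2^Kn+m)$.*

*(c) Given ordered partitions $R^1,\dots,R^r$ of positive score, one can draw independent DAGs $G^1,\dots,G^r$, each $G^s$ from the posterior conditioned on having root-partition $R^s$. This takes time $O(\gamma^Kn+Knr)$ and space $O(\gamma^K+Knr)$, and no scores are subtracted.*

Since $\gamma<3$, the theorem implies all the bounds of [10] in Table 1. We derive it from the following lemma.

### 3.2 Listing in three blocks

**Lemma 2.** *Let $w$ assign nonnegative weights to the subsets of a $K$-set $C$. After $O(\gamma^K)$ time and space for preparation, one can do the following for any $T\subseteq U\subseteq C$:*

*(i) compute the total weight $W$ of $\mathcal H(U,T)$ in time $O(1)$;*

*(ii) if $W>0$, draw $S\in\mathcal H(U,T)$ with probability $w(S)/W$ in time $O(K)$.*

*No weights are subtracted.*

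*Proof.* Cut $C$ into blocks $B_1,B_2,B_3$ whose sizes differ by at most one. Put $T_p:=T\cap B_p$. Classifying each set by the first $T_p$ that it meets gives the disjoint union

$$
\mathcal H(U,T)=\mathcal H(U,T_1)\ \sqcup\ \mathcal H(U\setminus T_1,\,T_2)\ \sqcup\ \mathcal H\big(U\setminus (T_1\cup T_2),\,T_3\big). \tag{3}
$$

Each pair on the right is *narrow*, meaning that its second set lies within one block. We prepare only for narrow pairs. For each block $B$, build two kinds of lists.

- For $A\subseteq B$ and $Y\subseteq C\setminus B$, the *inner list* $L_B(A,Y)$ holds the sets $A\cup D$ with $D\subseteq Y$, weighted by $w$.
- For $U\subseteq C$ and $T\subseteq U\cap B$, the *outer list* $M_B(U,T)$ holds a pointer to $L_B(A,U\setminus B)$ for each $A\subseteq U\cap B$ that meets $T$. The pointer is weighted by the total of that inner list.

When $T\subseteq B$, a set $S\subseteq U$ meets $T$ exactly when $A=S\cap B$ does. Hence the inner lists pointed to by $M_B(U,T)$ partition $\mathcal H(U,T)$.

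To bound the cost, let $b=|B|$, so that $|b-K/3|<1$. The inner lists are built by running through the triples $(A,Y,D)$. An element of $B$ is in $A$ or not. Any other element is in $D$, in $Y\setminus D$, or outside $Y$. The number of triples is therefore

$$
2^b\,3^{K-b}=O(18^{K/3}).
$$

The outer lists are built by running through the triples $(U,T,A)$ with $T,A\subseteq U\cap B$. An element of $B$ is either outside $U$ or has one of four membership patterns in $T$ and $A$. Any other element is in $U$ or not. The number of triples is therefore

$$
5^b\,2^{K-b}=O(20^{K/3}).
$$

With sets encoded as bit vectors, each triple takes constant time, and arrays of size $2^K$ and $2^{K+b}=O(16^{K/3})$ locate the lists. So the preparation takes $O(\gamma^K)$ time and space.

Given any $T\subseteq U\subseteq C$, form a three-item list of the outer lists of the pairs in (3), weighted by their totals. Its total is $W$, which proves (i). For (ii), draw an outer list from it, then an inner list from the outer list, and then a set from the inner list. Only members of $\mathcal H(U,T)$ can be reached. Each member $S$ is reached through exactly one outer list and one inner list, with totals $W'$ and $W''$, say. If $w(S)=0$, it is never drawn. Otherwise its probability is

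$$
\frac{W'}{W}\cdot\frac{W''}{W'}\cdot\frac{w(S)}{W''}=\frac{w(S)}{W}.
$$

No inner or outer list has more than $2^K$ items, so the three draws take time $O(K)$. ∎

For example, take the blocks $\{1,2\},\{3,4\},\{5,6\}$, with $U=\{1,2,3,5\}$ and $T=\{1,3\}$. The first outer list points to $L_{B_1}(\{1\},\{3,5\})$ and $L_{B_1}(\{1,2\},\{3,5\})$. The second points to $L_{B_2}(\{3\},\{2,5\})$, and the third is empty. These inner lists hold four sets each, and together they are the twelve subsets of $U$ that meet $T$.

### 3.3 Preprocessing

*Proof of Theorem 1(a).* For each node $i$ in turn, do the following.

1. Build the lists of Lemma 2 for $C=C_i$ and $w=\pi_i$.
2. For every $U\subseteq C_i$, store $\tau_i(U)=\pi_i(\emptyset)+\tau_i(U,U)$, computed by Lemma 2(i).
3. For every narrow pair $(U,T)$ with $(i,U,T)$ critical, copy the total $\tau_i(U,T)$ of its outer list to a hash table.
4. Discard the lists.

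Each node takes time $O(\gamma^K)$, and all nodes share one workspace of size $O(\gamma^K)$. At most $2^Kn+m$ sums are kept.

To evaluate $\tau_i(U,T)$, intersect $U$ and $T$ with $C_i$ and add the sums of the three narrow pairs in (3). The sum of such a pair $(U',T')$ is zero if $T'$ is empty. It is in the hash table if $(i,U',T')$ is critical. Otherwise it is the permitted difference $\tau_i(U')-\tau_i(U'\setminus T')$. ∎

### 3.4 Markov chain simulation

The chain is that of [5, 10]. From the state $R$ it proposes $R'$ by a move chosen uniformly among all splits of one part into two consecutive parts, all merges of two consecutive parts, and all exchanges of two nodes between parts. The number of moves is

$$
d(R)=\sum_{t=1}^k\big(2^{|R_t|}-2\big)+(k-1)+\sum_{t=1}^k\tfrac12|R_t|\big(n-|R_t|\big).
$$

The proposal is accepted with the Metropolis–Hastings probability $\min\{1,\ \pi(R')d(R)/(\pi(R)d(R'))\}$.

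*Proof of Theorem 1(b).* The formula for $d$ has $O(n)$ terms. To draw a move, pick a term in proportion to its value. According to its type, pick uniformly a nonempty proper subset of $R_t$, a pair of consecutive parts, or one node inside $R_t$ and one outside. Drawing and applying the move take time $O(n)$. By (2) and part (a), $\pi(R')$ is a product of $n$ factors, each available in constant time. Beyond the tables, the step uses space $O(n)$. ∎

### 3.5 Postprocessing

*Proof of Theorem 1(c).* Conditionally on the root-partition, the parent sets are independent. The parent set of $i$ is distributed in proportion to $\pi_i$ over the family prescribed by (1). By (2), that family has positive weight.

Record the part index of every node in every $R^s$, in time and space $O(nr)$. Then take each node $i$ in turn, build the lists of Lemma 2 for $\pi_i$, and generate the parents of $i$ in all $r$ DAGs. If $i\in R^s_1$, its parent set in $G^s$ is empty. If $i\in R^s_t$ with $t\ge2$, scan the $K$ candidates to form $U=R^s_{1,t-1}\cap C_i$ and $T=R^s_{t-1}\cap C_i$, and draw the parent set by Lemma 2(ii). Discard the lists before the next node.

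The time is $O(\gamma^K+Kr)$ per node. The space is $O(\gamma^K)$ for the lists and $O(Knr)$ for the partitions and the output. ∎

## 4 Concluding remarks

We obtained the complexity bounds of *Gadget* from one data structure, built by exhaustive listing and analyzed by counting. The other contributions of [10], on selecting candidates and estimating causal effects, are separate from these bounds and were not considered here.

Two further observations follow from the counts. First, a node has only $O(3^{K/3}2^{2K/3})=O(2.29^K)$ narrow pairs. The simulation therefore needs $O(2.29^Kn)$ space however many triples are critical, and storing the sums of all narrow pairs removes the subtraction of scores altogether.

Second, three is the least number of blocks for which the count works: with two, the outer lists cost $10^{K/2}>3^K$. We do not claim that the base $\gamma$ is optimal, and its advantage over $3$ is asymptotic. At $K=15$ the construction runs through $3(18^5+20^5)\approx1.5\times10^7$ triples, which is close to $3^{15}\approx1.4\times10^7$. We have not compared the methods experimentally.
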